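# When do dependent hazard rate mixtures pool survival data from different experiments?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hazard mixtures of Lijoi and Nipoti (2014), each sample is driven by a common and an idiosyncratic completely random measure, and a parameter $z$ divides the Lévy intensity between the two. We determine what the posterior learns about $z$ and how much information it borrows. We treat two randomized arms with common censoring on a bounded window and smooth, strictly increasing true hazards. The prior uses the Dykstra–Laud kernel with an arbitrarily small positive floor, generalized gamma measures of index $\sigma\in[0,1)$ with fixed parameters, and a bounded density for $z$ that is continuous and positive at zero.

For identically distributed arms there is a phase transition at $\sigma=2/3$. Below it, $z$ is asymptotically exponential with an explicit rate of order $(n/\log n)^{1/3}$. Both survival curves then attain the efficiency of the pooled sample, although the prior gives probability zero to their equality. From $2/3$ on, $z$ is of order $n^{-\sigma/2}$, pooling is incomplete and the posterior has an explicit non-Gaussian limit. In both regimes we obtain the exact growth of the Bayes factor for exchangeability. If the derivatives of the two hazards differ everywhere, $z$ stays away from zero and nothing is borrowed to first order.

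KEYWORDS: Bayes factor; Bayesian nonparametrics; Borrowing of strength; Completely random measures; Partial exchangeability; Phase transition.

## 1 Introduction

Kernel mixtures of completely random measures (CRMs) have served as priors for hazard rates since Dykstra and Laud (1981), Lo and Weng (1989) and James (2005). Lijoi and Nipoti (2014) carried them over to several related samples. Following Griffiths and Milne (1978) and Lijoi et al. (2014), they write each mixing measure as the sum of a common and an idiosyncratic CRM. A parameter $z$ then interpolates between exchangeability ($z=0$) and independence ($z=1$). Similar additive structures appear in Müller et al. (2004) and Camerlenghi et al. (2019), and hierarchical hazard mixtures in Camerlenghi et al. (2021) and Del Sole et al. (2026).

The purpose of such priors is to borrow strength when, and only when, the samples resemble each other. Lijoi and Nipoti observed this numerically. With a uniform prior on $z$, the two estimated survival curves almost coincided for one leukemia dataset and were almost unaffected by the dependence for another. They left the asymptotic analysis open. The behaviour is not obvious, because the data say nothing directly about which jumps are common, and the two hazards differ with prior probability one.

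We give a sharp answer for the Dykstra–Laud kernel and generalized gamma CRMs, under the assumptions of Section 2. If the samples are homogeneous, the posterior pools them completely at the scale $n^{-1/2}$ exactly when the index $\sigma$ is below $2/3$. On both sides of the threshold we identify the joint limit of $z$, the idiosyncratic measures and the survival curves. If the slopes of the two hazards differ everywhere, the posterior analyses the samples separately to first order.

The closest earlier results are of two kinds. For one sample, De Blasi et al. (2009) prove consistency of hazard mixtures, and Salomond (2014) obtains the rate $(\log n/n)^{1/3}$ for mixture priors on monotone densities. Kim and Lee (2004) and Castillo and van der Pas (2021) prove Bernstein–von Mises theorems for other survival priors. For several samples, Nguyen (2016) shows gains in contraction rates under hierarchical Dirichlet processes, and Beraha et al. (2021) study a Bayes factor under a prior that gives homogeneity positive mass. Our results also resemble the emptying of superfluous components in Rousseau and Mengersen (2011), and the vanishing of the concentration parameter in Ascolani et al. (2023). Here the superfluous components are infinite-dimensional and the marginal likelihood is needed up to a factor $1+o(1)$. We know of no earlier limit law for the dependence parameter of a prior of this type.

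Section 2 describes the prior and the data. Sections 3 and 4 treat homogeneous and heterogeneous samples. Section 5 specializes to extended gamma processes, and Section 6 lists what remains open. All proofs of the theorems are in the Appendix.

## 2 A model for two samples of survival data

### 2.1 GM-dependent random hazard rates

Fix $\alpha,\beta,b>0$ and $\sigma\in[0,1)$. On $(0,\infty)\times(0,1]$ put
$$\nu(ds,dy)=\rho(s)\,ds\,dy,\qquad \rho(s)=\alpha s^{-1-\sigma}e^{-s/\beta}.$$
Given $z\in[0,1]$, let $\mu_0,\mu_1,\mu_2$ be independent CRMs with Lévy intensities $(1-z)\nu$, $z\nu$ and $z\nu$. Define
$$h_\ell(t)=b+\mu_0((0,t])+\mu_\ell((0,t]),\qquad H_\ell(t)=\int_0^t h_\ell,\qquad S_\ell=e^{-H_\ell},\qquad \ell=1,2. \tag{1}$$
The prior of $z$ has a bounded density $\pi$ that is continuous at $0$, with $\pi(0)>0$.

For $\sigma=0$ this is the dependent extended gamma process of Lijoi and Nipoti (2014), with fixed hyperparameters and with the floor $b$ added. The floor keeps the hazards away from zero. It may be arbitrarily small and appears in none of the limits.

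### 2.2 Sampling scheme

There are $n$ independent subjects. Subject $i$ is assigned to arm $A_i=\ell$ with probability $w_\ell>0$, and then has a lifetime $X_i$ with hazard $h_\ell^\circ$. The censoring time $C_i\in(0,1]$ is independent of $(A_i,X_i)$, and $t\mapsto\mathbb P(C_i\ge t)$ is continuous and positive on $[0,1]$. We observe $A_i$, $T_i=X_i\wedge C_i$ and $\Delta_i=1\{X_i\le C_i\}$.

We assume throughout that each $h_\ell^\circ$ is continuously differentiable on $[0,1]$, with a strictly positive derivative and $h_\ell^\circ(0)\ge b$.

Put $r_\ell(t)=\mathbb P(A_i=\ell,T_i\ge t)$ and $r=r_1+r_2$. Let $\hat H_\ell$ and $\hat H$ be the Nelson–Aalen estimators from arm $\ell$ and from the pooled data. Write $\Pi_n$ for the posterior and $m_n(z)$ for the marginal likelihood given $z$. The Bayes factor for exchangeability is
$$\mathrm{BF}_n=m_n(0)\Big/\int_0^1 m_n(z)\pi(z)\,dz .$$
For processes on $[0,1]$, $X_n\rightsquigarrow X$ means that the posterior law of $X_n$ approaches the law of $X$ in probability, in the bounded Lipschitz distance for the supremum norm.

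## 3 The posterior distribution for homogeneous samples

Suppose that $h_1^\circ=h_2^\circ=h^\circ$. Define
$$q=\frac{r\,(h^{\circ\prime})^2}{h^\circ},\qquad K_n=\Big(\frac{n}{4(1-\sigma)\log n}\Big)^{1/3}\int_0^1q(t)^{1/3}dt. \tag{2}$$
Let $W$ be a centred Gaussian process with independent increments and variance $\int_0^t h^\circ/r$. This is the limiting error of the pooled Nelson–Aalen estimator.

**THEOREM 1.** *Under the assumptions of Section 2, let $h_1^\circ=h_2^\circ$ and $\sigma<2/3$.*

*(i) Consider the law under which $z$ is exponential with rate $K_n$, truncated to $[0,1]$, and $(\mu_1,\mu_2)$ given $z$ follows the prior. Its total variation distance from the posterior law of $(z,\mu_1,\mu_2)$ tends to zero in probability.*

*(ii) $\sqrt n\,(H_1-\hat H,\ H_2-\hat H)\rightsquigarrow(W,W)$.*

*(iii) $\mathrm{BF}_n/K_n\to1/\pi(0)$ in probability.*

By the delta method, both $\sqrt n(S_\ell-e^{-\hat H})$ converge jointly to the single process $-S^\circ W$, where $S^\circ$ is the true survival function. Compared with a separate analysis, the variance in arm $\ell$ is multiplied by $w_\ell$. This is the gain available to someone who knows that the arms are identical.

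For larger $\sigma$ the limit is different. Let $B$ be a centred Gaussian process with independent increments and variance $w_1w_2\int_0^t r/h^\circ$. Let $P_\zeta$ be the law of a $\sigma$-stable CRM on $(0,1]$ with intensity $\zeta\alpha s^{-1-\sigma}ds\,dy$. For measures $\mu_1^*,\mu_2^*$ put $D^*(t)=(\mu_1^*-\mu_2^*)((0,t])$, and define the random measure
$$Q_B(d\zeta,d\mu_1^*,d\mu_2^*)=\exp\Big\{\int_0^1 D^*dB-\frac{w_1w_2}{2}\int_0^1 (D^*)^2\frac{r}{h^\circ}\Big\}\,d\zeta\,P_\zeta(d\mu_1^*)P_\zeta(d\mu_2^*) \tag{3}$$
on $\zeta>0$. The first integral is defined by parts. Denote the total mass by $|Q_B|$.

**THEOREM 2.** *Under the assumptions of Section 2, let $h_1^\circ=h_2^\circ$ and $2/3\le\sigma<1$. Then $0<|Q_B|<\infty$ almost surely, and the following hold.*

*(i) The posterior expectation of any bounded Lipschitz function of*
$$\big(n^{\sigma/2}z,\ \sqrt n\mu_1,\ \sqrt n\mu_2,\ \sqrt n(H_1-\hat H),\ \sqrt n(H_2-\hat H)\big)$$
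*converges in distribution to the expectation, given $B$, of the same function of*
$$\Big(\zeta,\ \mu_1^*,\ \mu_2^*,\ W+w_2\!\int_0^\cdot\! D^*,\ W-w_1\!\int_0^\cdot\! D^*\Big).$$
*Here $(\zeta,\mu_1^*,\mu_2^*)$ has law $Q_B/|Q_B|$, $W$ is independent of it, and measures are given the bounded Lipschitz metric.*

*(ii) $n^{-\sigma/2}\mathrm{BF}_n$ converges in distribution to $1/(\pi(0)|Q_B|)$.*

The function $D^*$ is nonzero and moves by jumps at random locations. Hence $\sqrt n(H_1-H_2)$ has a nondegenerate, non-Gaussian limit, and complete pooling holds if and only if $\sigma<2/3$.

REMARK 1. The threshold can be explained heuristically. The posterior approximates $h^\circ$ by a staircase with about $K_n$ steps. All steps must be common, which multiplies the prior of $z$ by $(1-z)^{K_n}$. When $z$ is of order $1/K_n$ and $\sigma>0$, the idiosyncratic mass is of order $K_n^{-1/\sigma}$. This is $o(n^{-1/2})$ exactly when $\sigma<2/3$. The main difficulty in the proof is to exclude the exponentially many configurations in which idiosyncratic steps of the two arms nearly cancel. $\square$

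## 4 The posterior distribution for heterogeneous samples

Let $W_1,W_2$ be independent centred Gaussian processes with independent increments and variances $\int_0^t h_\ell^\circ/r_\ell$.

**THEOREM 3.** *Under the assumptions of Section 2, let $\sigma\in[0,1)$ and suppose that $h_1^{\circ\prime}-h_2^{\circ\prime}$ has no zero in $[0,1]$. There are $z_0,C>0$ such that, with probability tending to one, $\Pi_n(z<z_0)$ and $\mathrm{BF}_n$ are both at most $C\exp\{-(n/\log n)^{1/3}\}$. Moreover,*
$$\sqrt n\,(H_1-\hat H_1,\ H_2-\hat H_2)\rightsquigarrow(W_1,W_2).$$

The hypothesis allows proportional hazards with any ratio other than one, and it allows hazards that cross. In these cases the dependence in the prior has no first-order effect on the survival curves.

## 5 Dependent extended gamma processes

For $\sigma=0$, pooling is much stronger than Theorem 1(ii) suggests.

**COROLLARY 1.** *In the setting of Theorem 1 with $\sigma=0$, the posterior law of $-K_n^{-1}\log(\mu_1+\mu_2)((0,1])$ converges weakly, in probability, to that of $E_1/(2\alpha E_2)$. Here $E_1,E_2$ are independent standard exponential variables.*

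Indeed, given $z$ the total mass is gamma with shape $2\alpha z$. A gamma variable $G$ of shape $a\to0$ satisfies $-a\log G\to E_1$ in law, so Theorem 1(i) applies. Since the total mass bounds $\sup|h_1-h_2|$, the two hazards differ by less than any power of $n$. This agrees qualitatively with the near coincidence of curves reported by Lijoi and Nipoti (2014).

As with estimators chosen by model selection (Leeb and Pötscher, 2005), the gain has a cost near homogeneity.

**COROLLARY 2.** *Let $\sigma<2/3$ and let the true hazards be $h^\circ+n^{-1/2}\phi_\ell$, with $h^\circ$ as in Theorem 1 and $\phi_\ell$ bounded. If $\int_0^t\phi_1\ne\int_0^t\phi_2$, the equal-tailed credible interval for $S_1(t)-S_2(t)$, at any fixed level, has coverage tending to zero.*

These alternatives are contiguous to the homogeneous law, so Theorem 1(ii) remains true under them. The interval therefore lies within $o_P(n^{-1/2})$ of zero, while the true difference is of exact order $n^{-1/2}$.

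## 6 Concluding remarks

In this model a continuous prior on $z$ is enough to pool homogeneous samples efficiently, provided $\sigma<2/3$. For larger $\sigma$, adding an atom at $z=0$ restores complete pooling, by Theorem 2(ii) and Lemma 4 below.

The results are asymptotic, and $K_n$ grows slowly. They do not cover $b=0$, other kernels, hyperpriors on $\alpha$ and $\beta$, or distinct hazards whose derivatives agree somewhere. Whether $z$ has a limit in the setting of Theorem 3 also remains open.

# Appendix

## A Bounds on the likelihood

Put
$$\varepsilon=(\log n/n)^{1/3},\qquad \theta=\varepsilon e^{-\sqrt{\log n}},\qquad \omega(x)=\min(x^2,|x|).$$
Write $V(f)$ for total variation on $[0,1]$ and $\|f\|=\sup|f|+V(f)$. The positive constants $c,C$ may change from line to line, and $n$ is large. The symbol $\tilde O(x)$ denotes a quantity bounded by $x(\log n)^C$. Note that $n\varepsilon^3=\log n$. We write $\mathbb P,\mathbb E$ for the law of the data and $\mathsf P,\mathsf E$ for priors.

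A *sample* is one of the arms or, in the homogeneous case, the pooled data. Let $N$ be its counting process of observed deaths, $Y$ its number at risk, $h^\circ$ its true hazard, and $r=\mathbb EY/n$. Let $M=N-\int_0^\cdot Yh^\circ$. For an interval $I$ define
$$\mathcal E_I(h)=\int_I Y\Big(h-h^\circ-h^\circ\log\frac h{h^\circ}\Big)dt,\qquad L_I(h)=\int_I\log\frac h{h^\circ}\,dM-\mathcal E_I(h).$$
Thus $L_I$ is the log-likelihood ratio on $I$. We call $\mathcal E_I$ the *energy*. We omit $I$ when $I=[0,1]$, and subscripts $1,2$ refer to the arms.

With probability tending to one, in every sample and for all intervals $I$,
$$\sup|Y/n-r|\le n^{-1/2}\log n,\qquad |M(I)|\le C\{(n|I|\log n)^{1/2}+\log n\}. \tag{A.1}$$
The first bound is the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows from Bernstein's inequality $\mathbb P(|M(I)|\ge x)\le2\exp\{-cx^2/(n|I|+x)\}$ (van de Geer, 1995) on a grid of mesh $1/n$, and from the monotonicity of $N$.

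We work on this event. Then $Y\asymp n$, and $\mathcal E_I(h)\asymp n\int_I\omega(h-h^\circ)$ for $h\ge b/2$. Integration by parts, first on $I$ and then on blocks of length about $\varepsilon$, gives
$$\Big|\int_I f\,dM\Big|\le C\|f\|\{(n|I|\log n)^{1/2}+\log n\}, \tag{A.2}$$
$$\Big|\int f\,dM\Big|\le Cn\varepsilon^2\Big\{V(f)+\varepsilon^{-1}\int|f|\Big\}. \tag{A.3}$$

**LEMMA 1.** *(i) For every interval $I$, nondecreasing $h\ge b$ and $\|g\|\le2\theta$,*
$$|L_I(h+g)+\mathcal E_I(h)|\le\tfrac12\mathcal E_I(h)+C\{n\varepsilon^2|I|+\log n\,\log(n+\sup\nolimits_I h)\}.$$
*(ii) With probability tending to one, $|L(h)+\mathcal E(h)|\le o(1)\{\mathcal E(h)+n\varepsilon^2\}$ uniformly over nondecreasing $h$ with $b\le h\le n$.*

PROOF. We decompose by levels, as in the inverse process of Groeneboom (1985). The points of $I$ at which a level $u$ lies between $h$ and $h^\circ$ form an interval $I_u$. One of its endpoints is the point $t_u$ of the closure of $I$ at which $h^\circ$ is nearest to $u$. By Fubini's theorem,
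$$\int_I\log\frac h{h^\circ}dM=\int\pm M(I_u)\frac{du}u,\qquad \mathcal E_I(h)=\int e(u)\frac{du}u,$$
where
$$e(u)=\int_{I_u}Y|u-h^\circ|\,dt\ge cn(|I_u|^2+v|I_u|),\qquad v=\mathrm{dist}(u,h^\circ(I)).$$
By (A.1),
$$|M(I_u)|-e(u)/4\le C\log n+C\min(n\varepsilon^2,\ v^{-1}\log n).$$
Integrating in $u$ proves (i) for $g=0$, with $1/4$ in place of $1/2$. For general $g$,
$$L_I(h+g)-L_I(h)=\int_I\log(1+g/h)\,dM+\int_IY\{g(h^\circ-h)/h+O(g^2)\}dt.$$
Here $\|\log(1+g/h)\|\le C\theta$ and $|h^\circ-h|/h\le C\omega(h-h^\circ)^{1/2}$. By (A.2), the difference is at most $\mathcal E_I(h)/4+C(n\theta^2|I|+\log n)$ in absolute value.

For (ii), fix $\eta>0$ and put $\xi(t)=\sup_x\{|M(x)-M(t)|-\eta cn(x-t)^2\}$. Doob's inequality on the intervals $|x-t|\le2^jn^{-1/3}$, together with $(x-a)_+\le x^2/a$, gives $\mathbb E\xi(t)\le C_\eta n^{1/3}$. Now $|M(I_u)|-\eta e(u)$ is at most $\xi(t_u)+2$, and $t_u$ is deterministic. For $u>h^\circ(1)+1$ it is also at most $C_\eta\log n$. Integration gives
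$$|L(h)+\mathcal E(h)|\le\eta\mathcal E(h)+O_P(n^{1/3})$$
uniformly in $h$. Since $n^{1/3}=o(n\varepsilon^2)$, it suffices to let $\eta\to0$ slowly. $\square$

## B Stability of marginal likelihoods

A jump is *large* if its size exceeds $\theta$, and *small* otherwise. Put $\nu_\theta=\int_\theta^\infty\rho=n^{\sigma/3+o(1)}$, which is $o(1/\varepsilon)$. Let $k(I)$ be the number of large jumps in $I$, and $\varsigma(I)$ the total size of the small ones. For CRMs with intensities at most $5\nu$,
$$\mathsf Ee^{\varsigma(I)/\theta}\le\exp(C|I|\theta^{-\sigma}),\qquad \mathsf P(k(I)\ge j)\le(C|I|\nu_\theta)^j. \tag{B.1}$$
In particular, $\mathsf P(\varsigma(I)>\varepsilon/\log n)\le\exp(-\log^7n)$ if $|I|\le\varepsilon\log^4n$.

We use two families of auxiliary models. In both, each CRM may have any intensity between $0$ and $5\nu$ on small jumps.

* **(P)** The data are homogeneous and pooled. There is one CRM $\mu$, and $h=b+\mu((0,\cdot])$. Its intensity on large jumps is $a\nu$ with $a\in[1/2,1]$.
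* **(T)** There are two arms, with $h_2^{\circ\prime}>h_1^{\circ\prime}$, and three independent CRMs as in (1). Their intensities on large jumps are $a_j\nu$, with $a_0\in[0,1]$ and $a_1,a_2\in[a_*,1]$ for a fixed $a_*>0$.

In (T), the symbols $h$ and $g$ denote pairs, $L$ and $\mathcal E$ are summed over the arms, and $h(1)$ is the larger of the two values. For $\|g\|\le2\theta$ put $Z(g)=\mathsf Ee^{L(h+g)}$. Let $\Pi^g$ be the prior reweighted by $e^{L(h+g)}/Z(g)$. All bounds in this section are uniform over the models, over $g$, and over data satisfying (A.1).

The total mass has a uniformly bounded exponential moment. Lemma 1(i) therefore gives, for any intensities at most $5\nu$,
$$\mathsf E[h(1)e^{L(h+g)};\,h(1)>n]\le e^{-cn}. \tag{B.2}$$

Let $G$ be the event that every interval of length $\varepsilon$ has energy at most $\log^6n$, at most $\log^5n$ large jumps, and small mass at most $\varepsilon/\log n$.

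**LEMMA 2.** *$Z(g)\ge e^{-Cn\varepsilon^2}$ and $\Pi^g(G^c)\le\exp(-\log^5n)$.*

PROOF. Take a regular grid with mesh in $[\varepsilon/2,\varepsilon]$ and put $\varepsilon_1=\varepsilon\log n$. Call $0$ and $1$ *good*. Call any other grid point good if each hazard is within $\varepsilon_1$ of its true value there.

Let $I=(x,x']$ have grid endpoints and $|I|\ge\varepsilon\log^2n$. We claim that, for any event $\mathcal A$ determined by the jumps in $I$,
$$\Pi^g(x,x'\text{ good},\ h(1)\le n,\ \mathcal E_I\ge u,\ \mathcal A)\le\mathsf P(\mathcal A)\exp\{C(n\varepsilon^2|I|+\log^5n)-u/2\}. \tag{B.3}$$

Condition on the jumps outside $I$ and suppose that $x$ is good. The likelihood on $(x',1]$ depends on the jumps in $I$ only through $v=h(x')$. It changes by a bounded factor when $v$ moves by $1/n$. Fix any $v$ that makes $x'$ good, taking $v=h^\circ(1)$ if $x'=1$.

Let $x=t_0<\dots<t_k=x'$ be the grid points, and set $l_i=h^\circ(t_i)+d_i$. Here $d_i$ goes linearly from $\varepsilon_1$ to $0$ over the first $\lfloor\log^2n/3\rfloor$ steps. It goes linearly from $0$ to $v-h^\circ(x')$ over as many final steps, and vanishes in between. Then $l_0\ge h(x)$ and $l_i-l_{i-1}\ge c\varepsilon$.

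Consider the configurations with the following properties:

* every grid cell has small mass at most $\varepsilon/\log n$;
* there is one large jump in each $(t_{i-1},t_{i-1}+1/n]$, with size such that $h(t_i)\in[l_i,l_i+1/n]$;
* there is no other large jump in $I$.

In (T), do this for each arm, using jumps of $\mu_\ell$. The first requirement has probability at least $1/2$. Given the small jumps and the preceding large ones, each prescribed jump ranges over a set of intensity at least $cn^{-2}$. So these configurations have prior probability at least $\exp(-Cn\varepsilon^2|I|)$. Their energy on $I$ is at most $C(n\varepsilon^2|I|+\log^5n)$.

By Lemma 1(i), the conditional normalizing constant is at least $\exp\{-C(n\varepsilon^2|I|+\log^5n)\}$ times the likelihood on $(x',1]$ at $v$. This holds for every such $v$. The upper bound on $L_I$ in Lemma 1(i) now gives (B.3). The choice $I=(0,1]$ gives the bound on $Z(g)$.

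For a grid point $t$, let $I(t)$ be the smallest interval with good endpoints that contains the points of $(0,1]$ within $\varepsilon\log^2n$ of $t$. By monotonicity, a grid point that is not good has an adjacent cell of energy at least $cn\varepsilon\varepsilon_1^2$. Hence $|I(t)|\ge\varepsilon\log^4n$ implies $\mathcal E_{I(t)}\ge cn\varepsilon^2|I(t)|\log^2n$. By (B.2), (B.3) and a union bound over endpoints, this occurs for some $t$ with probability at most $\exp(-c\log^7n)$.

For the shorter intervals, apply (B.3) three times: with $u=\log^6n$, with $\mathcal A=\{k(I)\ge\log^5n\}$, and with $\mathcal A=\{\varsigma(I)>\varepsilon/\log n\}$. By (B.1), each bound is at most $\exp(-c\log^6n)$. Every interval of length $\varepsilon$ lies in some $I(t)$, so a union bound completes the proof. $\square$

On $G$, for every interval $J$ with $|J|\ge\varepsilon$,
$$\int_J\omega(h-h^\circ)=\tilde O(\varepsilon^2|J|),\qquad\int_J|h-h^\circ|=\tilde O(\varepsilon|J|),\qquad\sup_{[\varepsilon,1-\varepsilon]}|h-h^\circ|\le\varepsilon\log^3n. \tag{B.4}$$
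The last bound uses monotonicity.

**LEMMA 3.** *There is $\Lambda=\tilde O(1/\varepsilon)$ with the following properties.*

*(i) $|\log Z(g)-\log Z(0)|\le\Lambda\|g\|$.*

*(ii) Suppose two models agree on large jumps and their intensities differ by at most $x\nu$ on small jumps. Then their values of $\log Z(0)$ differ by at most $Cx\Lambda\theta^{1-\sigma}=x\cdot o(1/\varepsilon)$.*

PROOF. Consider (P) first. The derivative of $L(h+g)$ in the direction $1_{[y,1]}$ is
$$U(y)=\int_{[y,1]}\Big(\frac{dN}{h+g}-Y\,dt\Big),$$
and $|U|\le Cn$. Choose an interval $J\ni y$ in $[0,1]$ of length $\varepsilon\log^5n$. By (A.2) and (B.4), the oscillation of $U$ over $J$ is $\tilde O(1/\varepsilon)$ on $G$.

Let $(s_i,y_i)$ be the large jumps in $J$, and put
$$\Phi=\sum_i(s_i-\theta),\qquad f_i=\frac{s_i-\theta}{\Phi\vee\varepsilon}.$$
On $G$ we have $\mu(J)\ge c|J|$ by (B.4). Also $\varsigma(J)+\theta k(J)=o(|J|)$ on $G$. Thus $\Phi\ge\varepsilon$ and $\sum f_i=1$ on $G$, while $\sum f_i\le1$ always.

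For a Poisson process $\mathcal N$ of intensity $\nu'$, the Mecke formula states that $\mathsf E\sum_{x\in\mathcal N}F(x,\mathcal N)=\int\mathsf EF(x,\mathcal N+\delta_x)\nu'(dx)$ (Last and Penrose, 2017, Chapter 4). Apply it and integrate by parts in $s$. The boundary terms vanish, because $f_i=0$ at $s_i=\theta$ and $\rho$ decays exponentially. We obtain
$$\Pi^g\Big[\sum_i\Big\{\frac{\partial f_i}{\partial s_i}+f_i\frac{\rho'(s_i)}{\rho(s_i)}+f_iU(y_i)\Big\}\Big]=0, \tag{B.5}$$
where $\Pi^g[\cdot]$ denotes expectation. The first two terms are $O(1/\varepsilon)$ for each $i$. Lemma 2 and (B.2) give $\Pi^g[k(J)]=\tilde O(1)$. Hence $\Pi^g[U(y)]=\tilde O(1/\varepsilon)$, uniformly in $y$. The same holds for the direction $1_{(y,1]}$.

In (T), (B.4) shows that both $\mu_2(J)$ and $(\mu_0+\mu_1)(J)$ are at least $c|J|$ on $G$. Use (B.5) for the jumps of $\mu_2$, multiplying $f_i$ by any $\chi\in[0,1]$ that depends only on $(\mu_0,\mu_1)$. This gives $\Pi^g[\chi U_2(y)]=\tilde O(1/\varepsilon)$. Next use it for the jumps of $\mu_0$ and $\mu_1$ together. This gives $\Pi^g[U_1(y)+\chi U_2(y)]=\tilde O(1/\varepsilon)$, where $\chi$ is the sum of the $f_i$ over the jumps of $\mu_0$. So both scores have mean $\tilde O(1/\varepsilon)$.

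Any $g$ is a mixture of indicators of final segments of $[0,1]$, with total absolute weight at most $\|g\|$. Integrating the derivative of $\log Z(tg)$ over $t\in[0,1]$ proves (i).

For (ii), interpolate linearly between the intensities $\nu'$ and $\nu''$. The perturbation formula for Poisson processes (Last and Penrose, 2017, Chapter 19) gives
$$\frac d{dt}\log Z_t(0)=\int\Big\{\frac{Z_t(s1_{[y,1]})}{Z_t(0)}-1\Big\}(\nu''-\nu')(ds,dy).$$
In (T) there is one such term for each CRM. By (i) and $\Lambda\theta\to0$, the integrand is $O(\Lambda s)$. Also $\int_0^\theta s\rho(s)ds\le C\theta^{1-\sigma}$. The formula is applied first to the part of $\nu''-\nu'$ on $s>\delta$, which is finite, and then $\delta\to0$ by dominated convergence. $\square$

The next proof uses the Laplace transform method of Castillo and Rousseau (2015). Lemma 3 takes the place of their change of variables.

**LEMMA 4.** *Let $\|g\|\le\theta$ and $X=\sqrt n\{\int_0^\cdot(h+g)-\hat H\}$, taken arm by arm in (T). Under $\Pi^g$, $X$ converges weakly to $W$ in (P) and to $(W_1,W_2)$ in (T), uniformly over the models and $g$.*

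PROOF. We write the argument for one sample; in (T) the expansions are added. Let $\|\phi\|\le Cn^{1/10}$. Put $\gamma=\sqrt n\,\phi h^\circ/Y$ and $h^g=h+g$, so that $\|\gamma\|\le Cn^{-1/2}\|\phi\|=o(\theta)$. Taylor's formula gives
$$L(h^g+\gamma)-L(h^g)=-\int\phi\,dX+\int\gamma\Big(\frac1{h^g}-\frac1{h^\circ}\Big)\{dM-Y(h^g-h^\circ)dt\}-\frac12\int\Big(\frac\gamma{h^g}\Big)^2dN+o(1).$$
On $G$, (A.3) and (B.4) bound the second term by $\tilde O(n^{-1/6})\|\phi\|$. By (A.1), (A.2) and (B.4), the last integral is $\int\phi^2h^\circ/r+\tilde O(\varepsilon)\|\phi\|^2$. Both errors tend to zero. Lemmas 2 and 3 then give
$$\Pi^g\big[e^{-\int\phi\,dX}1_G\big]=e^{\frac12\int\phi^2h^\circ/r+o(1)}\,\frac{Z(g+\gamma)}{Z(g)}\,\Pi^{g+\gamma}(G)=e^{\frac12\int\phi^2h^\circ/r+o(1)}.$$

Step functions $\phi$ give convergence of the finite-dimensional distributions. The choice $\phi=\pm(t-s)^{-1/2}1_{(s,t]}$ gives
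$$\Pi^g[(X(t)-X(s))^41_G]\le C(t-s)^2\qquad\text{for }t-s\ge n^{-1/5}.$$
So the linear interpolation of $X$ on a grid of mesh about $n^{-1/5}$ is tight. By (A.2) and (B.4), the oscillation of $X$ on each cell is $\tilde O(n^{-1/30})$ on $G$. $\square$

## C The posterior staircase

In Sections C–E the samples are homogeneous, and $L,\mathcal E,N,Y$ without subscripts refer to the pooled data. Put $K=K_n$ and $Z=\mathsf E_{z=0}e^{L(h)}$. Define
$$\bar\mu=\mu_0+w_1\mu_1+w_2\mu_2,\qquad\bar h=w_1h_1+w_2h_2,\qquad D=h_1-h_2.$$

In Sections C and D, jumps and their sizes are those of $\bar\mu$. A jump has colour $0$, $1$ or $2$ according to the measure it comes from, and it is *private* if its colour is not $0$. The three colours have intensities $(1-z)\rho$, $z\rho_1$ and $z\rho_2$, where $\rho_\ell(s)=\rho(s/w_\ell)/w_\ell$. We have $\rho_\ell\le\rho$ everywhere and $\rho_\ell\ge c\rho$ on small jumps.

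The large jumps cut $[0,1]$ into *cells*. A large jump is *regular* if its size is at least $c_1\varepsilon$ and both adjacent cells have length at least $c_1\varepsilon$ and small mass at most $\varepsilon/\log n$. Let $\mathcal T(\eta)$ be the set of configurations such that:

* (T1) $h_\ell(1)\le n$ and $\int\omega(h_\ell-h^\circ)\le C_1\varepsilon^2$ for $\ell=1,2$;
* (T2) there are at most $(1+\eta)K$ large jumps, and at least $(1-\eta)K$ of them are regular;
* (T3) the set $\{t:|D(t)|\ge c_1\varepsilon/4\}$ has measure at most $\eta$.

**LEMMA 5.** *There are $c_1,C_1>0$ such that, for every $\eta>0$ and some $c(\eta)>0$, with probability tending to one,*
$$\sup_{0\le z\le1}\mathsf E_z[e^{L_1(h_1)+L_2(h_2)};\,\mathcal T(\eta)^c]\le Ze^{-c(\eta)n\varepsilon^2}.$$

PROOF. Put
$$\lambda=\tfrac13(1-\sigma)\log n,\qquad d(t)=\{12\lambda/(nq(t))\}^{1/3}.$$
Then $\int dt/d(t)=K$ and $\lambda K\asymp n\varepsilon^2$. This spacing is the cube-root law of optimal quantization (Graf and Luschgy, 2000), with a price $\lambda$ for each step.

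*Lower bound on $Z$.* Divide $[0,1]$ into $\lceil K\rceil$ intervals of equal mass for $dt/d(t)$. Require small mass at most $\varepsilon/\log n$ in each. Place exactly one large jump in each, within $\varepsilon/\log n$ of its left end, or within $1/n$ for the first interval. Choose its size so that, at the right end, $h$ is within $\varepsilon/\log n$ of the value of $h^\circ$ at the midpoint.

Each jump after the first ranges over a set of intensity at least $c\varepsilon^{1-\sigma}/\log^2n=e^{-\lambda(1+o(1))}$. The first ranges over a set of intensity at least $n^{-2}$. Each interval has energy $(1+o(1))nqd^3/24=(1+o(1))\lambda/2$. By Lemma 1(ii),
$$\log Z\ge-\tfrac32\lambda K-o(n\varepsilon^2). \tag{C.1}$$

*Upper bound.* Write $k=k([0,1])$. With $\delta_n=(\log n)^{-1/4}$, the Poisson Laplace functional gives
$$\mathsf E_z\exp\{(1-\delta_n)\lambda k+\varsigma([0,1])/\theta\}\le\exp(2\nu_\theta e^{(1-\delta_n)\lambda}+C\theta^{-\sigma})=e^{o(n\varepsilon^2)}. \tag{C.2}$$
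By Lemma 1(ii), (B.2), (C.1) and (C.2), it suffices to prove a deterministic statement. Any sequence of configurations with $h_\ell(1)\le n$ and
$$(1-o(1))\{\mathcal E_1(h_1)+\mathcal E_2(h_2)+\lambda k\}+\varsigma([0,1])/\theta\le\tfrac32\lambda K+o(n\varepsilon^2) \tag{C.3}$$
must eventually lie in $\mathcal T(\eta)$.

Such a sequence satisfies (T1), $k\le CK$ and $\varsigma([0,1])\le Ce^{-\sqrt{\log n}}\log n$. By (A.1),
$$\mathcal E_1(h_1)+\mathcal E_2(h_2)=\mathcal E(\bar h)+n\int rh^\circ\Big(\log\bar h-\sum_\ell w_\ell\log h_\ell\Big)+o(n\varepsilon^2). \tag{C.4}$$
The integrand is nonnegative by Jensen's inequality.

Call a cell of length $d_i$ *clean* if its small mass is at most $d_i/\log^2n$. The other cells have total length $o(1)$. A clean cell has energy at least $cnd_i^3$, so $d_i\le C\varepsilon^{2/3}$. Let $t_i$ be its midpoint and $o_i$ the mean of $\bar h-h^\circ$ over it. Its energy is at least
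$$(1-o(1))\,nq(t_i)d_i^3/24+cnd_i\min(o_i^2,\varepsilon^2).$$
For $|o_i|\le\varepsilon^{1/2}$ this follows by Taylor expansion, because $\bar h-h^\circ=o_i-h^{\circ\prime}(t_i)(t-t_i)+o(d_i)$ on the cell. For larger $|o_i|$ the energy is at least $cnd_i\varepsilon$, which dominates both terms.

Put $x_i=d_i/d(t_i)$. Then $\sum_{\rm clean}x_i=K+o(K)$ and $nq(t_i)d_i^3/24=\lambda x_i^3/2$. The identity $x^3/2+1=3x/2+(x-1)^2(x+2)/2$ yields
$$\mathcal E(\bar h)+\lambda k\ge\tfrac32\lambda K-o(n\varepsilon^2)+\lambda\,\#\{\text{cells not clean}\}+c\lambda\sum_{\rm clean}\{(x_i-1)^2+x_i\min(o_i^2/\varepsilon^2,1)\}.$$

Compare this with (C.3) and (C.4). The Cauchy–Schwarz inequality gives $k=K+o(K)$. All but $o(K)$ cells are clean, with $x_i=1+o(1)$ and $o_i=o(\varepsilon)$. A jump between two such cells, located at $t$, has size $(1+o(1))h^{\circ\prime}(t)d(t)$. It is therefore regular if $c_1$ is small, and (T2) follows.

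The comparison also shows that the integral in (C.4) is $o(\varepsilon^2)$. Its integrand is at least $cD^2$ where $\max_\ell h_\ell\le h^\circ(1)+1$. By (T1), the remaining set has measure $O(\varepsilon^2)$. This gives (T3). $\square$

## D Elimination of the idiosyncratic jumps

Let $\mathcal O$ be the $\sigma$-field of the pooled data $(T_i,\Delta_i)$. Given $\mathcal O$, the labels $A_i$ are independent with probabilities $w_\ell$. Put
$$\mathcal B=\{\sup|Y_1-w_1Y|\le R_0\sqrt n\}.$$
Kolmogorov's inequality gives $\mathbb P(\mathcal B^c)\le R_0^{-2}$. We now average over the labels, using $\mathcal B$ as a test in the manner of Ghosal et al. (2000). Lemma 6, and Lemma 3 for model (P), require (A.1) only for the pooled data, and that event belongs to $\mathcal O$.

**LEMMA 6.** *If $h_1,h_2$ satisfy (T1) and $u=\sup|H_1-H_2|$, then*
$$\mathbb E[e^{L_1(h_1)+L_2(h_2)}1_{\mathcal B}\mid\mathcal O]\le C_{R_0}\,e^{L(\bar h)-cnu^2}.$$

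PROOF. Put $p=w_1S_1/(w_1S_1+w_2S_2)$, and let $\check h=ph_1+(1-p)h_2$ be the hazard of the mixture. Then $u\le\int|D|\le C\varepsilon$, $\sup|p-w_1|\asymp u$ and $p'=-p(1-p)D$.

Summing over the labels shows that the conditional expectation equals $e^{L(\check h)}Q(\mathcal B)$. Under $Q$ the labels are independent, with
$$Q(A_i=1)=p(T_i)+\Delta_if(T_i),\qquad f=p(1-p)D/\check h.$$
Consequently the $Q$-mean of $Y_1(t)-w_1Y(t)$ is
$$Y(t)\{p(t)-w_1\}+\int_{[t,1]}f\,\{dM-Y(\check h-h^\circ)ds\}.$$

The function $f$ is a bounded Lipschitz function of $p$ and $\log(h_1/h_2)$. Hence $V(f)\le C\log n$. Also $|f|\le C\min(|D|,1)$. By (A.3) and (T1), the integral above is $O(n\varepsilon^2\log n)=o(\sqrt n)$. Hoeffding's inequality, at a point where $|p-w_1|$ is largest, gives $Q(\mathcal B)\le C_{R_0}e^{-cnu^2}$.

By concavity,
$$L(\check h)-L(\bar h)\le\int f_1\{dM-Y(\bar h-h^\circ)dt\},\qquad f_1=(p-w_1)D/\bar h.$$
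Here $V(f_1)\le C(u\log n+\varepsilon^2)$ and $|f_1|\le Cu\min(|D|,1)$. By (A.3) and (T1) the right-hand side is at most $Cn\varepsilon^2(u\log n+\varepsilon^2)$. This is $o(\sqrt n\,u)+o(1)$, which is absorbed in the bound on $Q(\mathcal B)$. $\square$

Now fix the sizes and positions of all jumps, and fix which small jumps are private. Let $\varsigma$ be the total size of the private small jumps. Call a colouring of the $k$ large jumps *feasible* if some colouring of the private small jumps puts the configuration in $\mathcal T(\eta)$. A colouring with $m$ private large jumps has *weight* $(1-z)^{k-m}z^m$.

**LEMMA 7.** *For every $\delta>0$ there is $\eta>0$ such that the following holds for all $z\in[0,1]$. The colouring with $m=0$, if feasible, has weight at most $e^{-(1-\delta)zK}$. The feasible colourings with $m\ge1$ have total weight at most*
$$Ce^{C\varsigma/\varepsilon}\,e^{-(1-\delta)zK}(e^{\delta zK}-1),$$
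*where $C$ does not depend on $\delta$.*

PROOF. The first claim follows from (T2). For the second, first fix the colours of the irregular large jumps. There are at most $2\eta K$ of these; let $i$ of them be private. Place *markers* at the following points:

* $0$ and $1$;
* the $i$ private irregular jumps;
* the points where the cumulative size of the private small jumps crosses a multiple of $c_1\varepsilon\min(w_1,w_2)/8$.

The number of markers is $\kappa\le2+i+C\varsigma/\varepsilon$.

Suppose a feasible colouring has $j\ge1$ private regular jumps. For such a jump $y$, take its distance to the nearest marker or other private regular jump. Let $\tau(y)$ be the larger of this distance and $c_1\varepsilon$.

A private jump of size $s$ changes $D$ by $s/w_1$ or $-s/w_2$. So $|D|\ge c_1\varepsilon/2$ immediately on one side of $y$. On that side $|D|$ stays at least $c_1\varepsilon/4$ over a distance $\tau(y)$, by the definitions of markers and regularity. These intervals cover each point at most twice. Thus (T3) gives $\sum_y\tau(y)\le2\eta$.

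It follows that $j\le C\eta K$ and that $l=4\eta/j$ is at least $2c_1\varepsilon$. At least half of the $j$ jumps have $\tau(y)\le l$. Hence $j'=\lceil j/4\rceil$ of them have an *anchor* within distance $l$, all on the same side. An anchor is a marker or another of the $j$ jumps.

We count the ordered $j$-tuples with this property.

* There are $2$ choices of side and at most $2^j$ choices of the anchored indices.
* Each anchored index has at most $j+\kappa$ possible anchors. Anchors all lie on one side, so they form no cycles.
* Each other index has at most $2K$ possible positions.
* Regular jumps are $c_1\varepsilon$-separated. So each anchored index has at most $C\eta K/j$ positions, given its anchor.

For small $\eta$ the count is therefore at most
$$2^{j+1}(2K)^{j-j'}\{C\eta K(1+\kappa/j)\}^{j'}\le2e^\kappa(C\eta^{1/4}K)^j.$$

Divide by $j!$, multiply by $(2z)^j$ for the colours and weights, and sum over $j\ge1$. The result is at most $2e^\kappa\{\exp(C\eta^{1/4}zK)-1\}$. Summing $z^ie^i$ over the colourings of the irregular jumps gives at most $(1+2ez)^{2\eta K}\le e^{C\eta zK}$. The colourings with $j=0$ and $i\ge1$ contribute at most $e^{C\eta zK}-1$.

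Finally, every feasible colouring has at least $(1-C\eta)K$ large jumps of colour $0$. These supply a factor at most $e^{-(1-C\eta)zK}$. Choosing $\eta$ small completes the proof. $\square$

Put $a_n=\max(K,n^{\sigma/2})$. For large $n$ this equals $K$ if $\sigma<2/3$, and it equals $n^{\sigma/2}$, with $K/a_n\to0$, otherwise. Define
$$\mathcal F_R=\{z\le R/a_n,\ (\mu_1+\mu_2)((0,1])\le R/\sqrt n\}.$$

**PROPOSITION 1.** *For every $x>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\ \mathbb P\Big(\frac{a_n}Z\int_0^1\mathsf E_z[e^{L_1(h_1)+L_2(h_2)};\mathcal F_R^c]\,\pi(z)\,dz>x\Big)=0.$$

PROOF. Fix $R_0$ and $\delta\le1/8$, and take $\eta$ from Lemma 7. By Lemma 5 we may restrict to $\mathcal T(\eta)$. For a set $\mathcal A$ of configurations put
$$v(z,\mathcal A)=Z^{-1}\,\mathbb E\big[1_{\mathcal B}\,\mathsf E_z[e^{L_1(h_1)+L_2(h_2)};\mathcal T(\eta)\cap\mathcal A]\bigm|\mathcal O\big].$$

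*A reference law.* Let $\mathsf E'_z$ be the law under which the large jumps are uncoloured with intensity $\nu$, and the small jumps are as under $\mathsf E_z$. Relative to this law and counting measure on colourings, the coloured large jumps have density at most $e^{z\nu_\theta}(1-z)^{k-m}z^m$. Note that $z\nu_\theta=o(zK)$.

*Colours of the private small jumps.* Given everything else, these colours are independent, with probabilities bounded away from $0$ and $1$. They do not affect $\bar h$. For $i=1,2,3$, let $N_i'$ count the private small jumps of size at least $n^{-1/2}$ in $((i-1)/3,\ (i-1)/3+1/6]$. Changing the colour of one of them changes $\sqrt n(H_1-H_2)(i/3)$ by at least $1/6$. It leaves the values at earlier multiples of $1/3$ unchanged.

We use the Kolmogorov–Rogozin inequality (Esseen, 1966) in the following form. Take $N$ independent two-valued variables, each with values at least $c$ apart and probabilities at least $c$. Their sum falls in any unit interval with probability at most $C(1+N)^{-1/2}$. Apply it successively for $i=3,2,1$. The conditional mean of $e^{-cnu^2}$ is then at most $C\Psi$, where
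$$\Psi=\prod_{i=1}^3(1+N_i')^{-1/2}.$$

*Removing the likelihood.* Let $F=\prod f(s,y)$ be a product over the private small jumps. Assume $0\le f\le2$ and $|f-1|=O(s)$ for fixed $n$. Weighting by $F$ multiplies the intensity of these jumps by $f$. The resulting law of $\bar\mu$ is a model (P) whose intensity differs from $\nu$ by at most $4z\nu$, and only on small jumps. Lemma 3(ii) gives, uniformly in $z$ and $f$,
$$\mathsf E'_z[e^{L(\bar h)}F]=Z\,e^{o(zK)}\,\mathsf E'_z[F]. \tag{D.1}$$

This extends to positive mixtures of such products. The variable $e^{C\varsigma/\varepsilon}\Psi$ is such a mixture, because $\theta/\varepsilon\to0$ and $(1+N)^{-1/2}$ is a mixture of exponentials in $N$.

We have $\mathsf E'_ze^{C\varsigma/\varepsilon}\le\exp(Cz\theta^{1-\sigma}/\varepsilon)=e^{o(zK)}$. After weighting by this factor, the $N_i'$ are independent Poisson variables with means at least $czn^{\sigma/2}$. Hence
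$$\mathsf E'_z[e^{L(\bar h)}e^{C\varsigma/\varepsilon}\Psi]\le CZe^{o(zK)}(1+zn^{\sigma/2})^{-3/2}.$$

*Conclusion.* Combine the last bound with Lemmas 6 and 7. Since $e^{-(1-2\delta)t}(e^{\delta t}-1)\le C\delta e^{-t/2}$ for $t\ge0$, we get
$$v(z,\{m\ge1\})\le C_{R_0}\,\delta\,(1+a_nz)^{-3/2},\qquad v(z,\{m=0\})\le C_{R_0}(1+a_nz)^{-3/2}.$$
After integration against $a_n\pi(z)dz$, the set $\{m\ge1\}$ contributes $O(\delta)$. The set $\{m=0,\ z>R_1/a_n\}$ contributes $O(R_1^{-1/2})$.

For $z\le R_1/a_n$, use $1\{\sqrt n\varsigma>R_2\}\le2(1-e^{-\sqrt n\varsigma/R_2})$ and apply (D.1) to both terms. This gives
$$v(z,\{m=0,\sqrt n\varsigma>R_2\})\le C_{R_0}\Big\{o(1)+z\int(1-e^{-\sqrt ns/R_2})\rho(s)\,ds\Big\}.$$
The last term is at most $CR_1R_2^{-\sigma}$ if $\sigma>0$, and it is $o(1)$ if $\sigma=0$.

All remaining configurations lie in $\mathcal F_R$ for large $R$. Choose $R_0$, then $\delta$ and $R_1$, and then $R_2$. Markov's inequality, conditionally on $\mathcal O$, completes the proof. $\square$

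## E Proofs of Theorems 1 and 2

Fix $R$ and a value of $(z,\mu_1,\mu_2)$ in $\mathcal F_R$. Put $g=(w_1\mu_1+w_2\mu_2)((0,\cdot])$, so that $\|g\|$ and $\|D\|$ are $O(n^{-1/2})$. We use model (P) for $\mu_0$, with intensity $(1-z)\nu$ and shift $g$. Its shifted hazard is $\bar h$, and
$$h_1=\bar h+w_2D,\qquad h_2=\bar h-w_1D.$$

Let $M^-=w_2M_1-w_1M_2$ and $Y^-=Y_1-w_1Y$. By (A.1), $Y^-=O(\sqrt n\log n)$. Taylor's formula gives
$$L_1(h_1)+L_2(h_2)-L(\bar h)=\int\frac D{\bar h}\,dM^-+\int D\Big(\frac{h^\circ}{\bar h}-1\Big)Y^-dt-\frac12\int\frac{D^2}{\bar h^2}\,d(w_2^2N_1+w_1^2N_2)+o(1).$$
By (A.2) this is always $O(\log n)$. On $G$, (A.1)–(A.3) and (B.4) show that it equals $\Gamma_n(\sqrt nD)+o(1)$, where
$$\Gamma_n(f)=\int f\,dB_n-\frac{w_1w_2}2\int f^2\frac r{h^\circ},\qquad B_n=n^{-1/2}\int_0^\cdot\frac{dM^-}{h^\circ}.$$

The term $\Gamma_n(\sqrt nD)$ does not depend on $\mu_0$, and $\Pi^g(G^c)\le\exp(-\log^5n)$. Hence the conditional posterior of $\mu_0$ is within $o(1)$ of $\Pi^g$ in total variation. By Lemma 4, the conditional law of $\sqrt n(\int_0^\cdot\bar h-\hat H)$ converges to that of $W$, uniformly on $\mathcal F_R$.

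Integrating out $\mu_0$ gives $(1+o(1))Z(g)e^{\Gamma_n(\sqrt nD)}$. By Lemma 3(i), $Z(g)=(1+o(1))Z(0)$. By Lemma 3(ii) and $zK\le R$, restoring the intensity $\nu$ on small jumps changes $Z(0)$ by a factor $1+o(1)$.

The resulting marginal likelihood is $Ze^{z\nu_\theta}$ times the mean of $(1-z)^k$ under the posterior of the pooled model with intensity $\nu$. Lemma 5 with $z=0$ shows that $k/K\to1$ under that posterior. Thus $Z(g)=(1+o_P(1))Ze^{-zK}$, uniformly on $\mathcal F_R$.

Put $\zeta=a_nz$ and divide by $\pi(0)Z/a_n$. On $\mathcal F_R$, the unnormalized posterior of $(\zeta,\mu_1,\mu_2)$ is then
$$(1+o_P(1))\,\exp\{-\zeta K/a_n+\Gamma_n(\sqrt nD)\}\,d\zeta\ \mathsf P_z(d\mu_1,d\mu_2). \tag{E.1}$$
By Proposition 1, the mass outside $\mathcal F_R$ is negligible on the same scale, as $n\to\infty$ and then $R\to\infty$. The martingale central limit theorem (Andersen et al., 1993, Section II.5) gives $B_n\to B$ in distribution in the supremum norm.

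*Proof of Theorem 1.* Here $a_n=K$. Uniformly in $z\le R/K$,
$$z\int(1-e^{-\sqrt ns})\rho(s)\,ds\to0,$$
because the integral is $O(n^{\sigma/2})$ for $\sigma>0$ and $O(\log n)$ for $\sigma=0$. So $\sqrt n(\mu_1+\mu_2)((0,1])\to0$ in prior probability.

Also $|\Gamma_n(f)|\le C(\|f\|\sup|B_n|+\|f\|^2)$. By bounded convergence, (E.1) is within $o_P(1)$ in total variation of
$$e^{-\zeta}1\{\zeta\le R\}\,d\zeta\,\mathsf P_z(d\mu_1,d\mu_2).$$
Letting $R\to\infty$ proves (i). The total mass tends to one, which proves (iii). Finally, $\sqrt n\sup|H_1-H_2|\to0$ under the posterior, and (ii) follows from the conditional limit above. $\square$

*Proof of Theorem 2.* Here $a_n=n^{\sigma/2}$ and $K/a_n\to0$. Under the prior, $\sqrt n\mu_\ell$ has intensity $\zeta\alpha s^{-1-\sigma}e^{-s/(\beta\sqrt n)}$. Its density with respect to $P_\zeta$ is
$$\exp\{-\mu_\ell^*((0,1])/(\beta\sqrt n)+O(\zeta n^{-\sigma/2})\},$$
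which tends to one uniformly on $\mathcal F_R$. So (E.1) is $1+o_P(1)$ times $Q_{B_n}$, restricted to the set where $\zeta$ and the total mass of $\mu_1^*+\mu_2^*$ are at most $R$.

On this set, the integral of a bounded function against $Q_B$ is continuous in $B$ for the supremum norm. These integrals therefore converge jointly in distribution. Let $M_R$ be the mass of the set under $Q_B$. Proposition 1 gives $\sup_{R'>R}\mathbb P(M_{R'}-M_R>x)\to0$ as $R\to\infty$. Hence $|Q_B|$ is finite almost surely, and it is clearly positive.

Proposition 1 now allows us to remove the restriction, which proves (ii). For (i), combine this with the uniform conditional limit for $\bar h$, and with $h_1=\bar h+w_2D$ and $h_2=\bar h-w_1D$. $\square$

## F Proof of Theorem 3

By symmetry assume $h_2^{\circ\prime}>h_1^{\circ\prime}$. Sizes now refer to the jumps of $\mu_0,\mu_1,\mu_2$ themselves, and $m_n$ is divided by the likelihood at the truth. Choose $z_1\le1/2$ such that $\pi\ge\pi(0)/2$ on $[0,z_1]$. Let $z'\in[z_1/2,z_1]$. By Lemma 2, $m_n(z')\ge e^{-Cn\varepsilon^2}$.

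Let $k$ be the total number of large jumps and $\varsigma$ the total small mass. Consider the configurations with
$$\mathcal E_1(h_1)+\mathcal E_2(h_2)+k\log n+\varsigma/\theta\le C'n\varepsilon^2. \tag{F.1}$$
Use Lemma 1(i), (B.2) and the exponential moment bound (C.2), which holds equally for these jumps. For large $C'$, the configurations violating (F.1) contribute at most $e^{-n\varepsilon^2}m_n(z')$ to $m_n(z)$, uniformly in $z$.

Under (F.1) we have $k\le C/\varepsilon$, $\varsigma=o(\log^{-2}n)$ and $\int\omega(D-D^\circ)\le C\varepsilon^2$, where $D=h_1-h_2$ and $D^\circ=h_1^\circ-h_2^\circ$. The $m$ large jumps of $\mu_1+\mu_2$ cut $[0,1]$ into $m+1$ cells. The cells whose small mass is at most their length divided by $\log^2n$ have total length at least $1/2$. Since $|D^{\circ\prime}|\ge c$, such a cell of length $d$ contributes at least $cd^3$ to $\int\omega(D-D^\circ)$. By convexity, $c(m+1)^{-2}\le C\varepsilon^2$, so $m\ge c/\varepsilon$.

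Let $z\le z_0<z_1/2$. On (F.1), the density of the large jumps under $z$ with respect to their law under $z'$ is
$$\Big(\frac z{z'}\Big)^m\Big(\frac{1-z}{1-z'}\Big)^{k-m}e^{(z'-z)\nu_\theta}\le\Big(\frac{2z_0}{z_1}\Big)^{c/\varepsilon}2^{C/\varepsilon}e^{\nu_\theta}.$$
This is at most $e^{-2/\varepsilon}$ if $z_0$ is small.

After this change of measure we have a model (T), with large jumps governed by $z'$ and small jumps by $z$. By Lemma 3(ii), its marginal likelihood is $m_n(z')e^{o(1/\varepsilon)}$. Thus $m_n(z)\le2e^{-1/\varepsilon}m_n(z')$ for all $z\le z_0$. Integrating over $z'$ gives the bounds on $\Pi_n(z<z_0)$ and $\mathrm{BF}_n$.

For $z\ge z_0$, the conditional prior is a model (T) with $a_*=z_0$. Lemma 4 gives the limit $(W_1,W_2)$ uniformly in such $z$, with a centring that does not depend on $z$. Averaging over the posterior of $z$ completes the proof. $\square$

## References

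Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

Ascolani, F., Lijoi, A., Rebaudo, G., and Zanella, G. (2023). Clustering consistency with Dirichlet process mixtures. *Biometrika*, 110:551–558.

Beraha, M., Guglielmi, A., and Quintana, F. A. (2021). The semi-hierarchical Dirichlet process and its application to clustering homogeneous distributions. *Bayesian Anal.*, 16:1187–1219.

Camerlenghi, F., Dunson, D. B., Lijoi, A., Prünster, I., and Rodríguez, A. (2019). Latent nested nonparametric priors. *Bayesian Anal.*, 14:1303–1356.

Camerlenghi, F., Lijoi, A., and Prünster, I. (2021). Survival analysis via hierarchically dependent mixture hazards. *Ann. Statist.*, 49:863–884.

Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.*, 43:2353–2383.

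Castillo, I. and van der Pas, S. (2021). Multiscale Bayesian survival analysis. *Ann. Statist.*, 49:3559–3582.

De Blasi, P., Peccati, G., and Prünster, I. (2009). Asymptotics for posterior hazards. *Ann. Statist.*, 37:1906–1945.

Del Sole, C., Lijoi, A., and Prünster, I. (2026). Principled estimation and prediction with competing risks: a Bayesian nonparametric approach. arXiv:2604.26559.

Dykstra, R. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.*, 9:356–367.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5:210–216.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531.

Graf, S. and Luschgy, H. (2000). *Foundations of Quantization for Probability Distributions*. Springer, Berlin.

Griffiths, R. and Milne, R. (1978). A class of bivariate Poisson processes. *J. Multivariate Anal.*, 8:380–395.

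Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, pages 539–555. Wadsworth, Belmont.

James, L. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.*, 33:1771–1799.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.*, 32:1492–1512.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory*, 21:21–59.

Lijoi, A. and Nipoti, B. (2014). A class of hazard rate mixtures for combining survival data from different experiments. *J. Amer. Statist. Assoc.*, 109:802–814.

Lijoi, A., Nipoti, B., and Prünster, I. (2014). Bayesian inference with dependent normalized completely random measures. *Bernoulli*, 20:1260–1291.

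Lo, A. and Weng, C. (1989). On a class of Bayesian nonparametric estimates. II. Hazard rate estimates. *Ann. Inst. Statist. Math.*, 41:227–245.

Müller, P., Quintana, F., and Rosner, G. (2004). A method for combining inference across related nonparametric Bayesian models. *J. R. Stat. Soc. Ser. B*, 66:735–749.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli*, 22:1535–1571.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. Ser. B*, 73:689–710.

Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.*, 8:1380–1404.

van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.*, 23:1779–1801.
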